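# A short convergence proof for projection-based Riemannian federated learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

RFedProj and RFedRL are federated algorithms for models constrained to a compact submanifold. Pautrel, Bouchard, Ginolhac and Mian showed that both converge at rate $O(1/\sqrt T)$ with heterogeneous data, several local steps and partial participation. Their argument linearizes the nearest-point projection and carries the remainders through four lemmas. We give a proof that never differentiates or expands the projection. The correction made by a projection is normal to the manifold at the point where it lands, so it is almost orthogonal to the gradient at the start of the round. This one observation handles the client steps and both server rules. The theorem follows with explicit constants and without a variance computation. A short addendum recovers the finer bound that separates the effects of participation and minibatch noise.

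*Keywords:* federated learning, Riemannian optimization, nearest-point projection, partial participation

## 1. Introduction

### 1.1. Motivation

Federated averaging [2] alternates stochastic gradient steps on the clients with an average on the server. When the parameters must lie on a submanifold $\mathcal M$, both operations can violate the constraint. The algorithms RFedProj and RFedRL of Pautrel et al. [1] restore it with the nearest-point projection $\mathcal P_{\mathcal M}$.

The main result of [1], Theorem 4.6, concerns local projected SGD with $k$ of the $n$ clients sampled per round. For the stepsize recalled in Section 4.2, it states that both algorithms satisfy

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\operatorname{grad}F(x_t)\|^2
=O\!\left(\frac1{\sqrt T}\left(1+\frac1k\left(\frac{n-k}{n-1}\sigma^2+\frac{\sigma_{\rm sg}^2}{B}\right)\right)\right). \tag{1}
$$

Here $\sigma^2$ measures heterogeneity and $\sigma_{\rm sg}^2/B$ measures minibatch noise. The implicit constant may depend on the gradient bound $G$, the smoothness and the geometry, but not on $n$, $k$ or $T$. Our purpose is to give a simpler proof of this theorem.

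### 1.2. Related work

Li and Ma [3] aggregate client models through exponential and logarithmic maps. Zhang et al. [4] use projections with drift correction and full participation. Huang et al. [5] allow partial participation by averaging transported gradients. These analyses concern other algorithms.

The proof of (1) in [1] rests on the expansion

$$
\mathcal P_{\mathcal M}(x+u)=x+P_xu+O(\|u\|^2), \tag{2}
$$

where $P_x$ is the tangent projector. Deng and Hu [6, Lemma 4.3] prove (2) using second derivatives of $\mathcal P_{\mathcal M}$ on a tube. In [1], it is used to linearize each client path and then each server rule, after which the moments of the resulting bias and noise are estimated. Our comparison is with Section 4.3 of [1], as we have not seen its supplementary material. The recent differentially private extension [7, Section 5] also relies on a linearization of the projection.

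Several ingredients below are borrowed. Writing a projected step as a free step plus a normal correction is classical in stochastic approximation [8]. The distance bound and the normality relation in our Lemma 4.6 appear in the proofs of [6, Lemmas 3.2 and 4.4]. Our Lemma 4.7 is essentially [6, Lemma 4.2], and we reprove it. That the two server rules have the same tangential part is equation (16) of [1]. The bounded-gradient drift estimate is standard for local SGD [9, 10], and the final telescoping is that of [11]. What we add is the use of normality to bypass (2), and the shorter argument that results.

### 1.3. Contributions

- **A short proof of the theorem.** We estimate only the tangential part, at the current global iterate, of each projection correction. This proves (1) for both algorithms, with the hypotheses and stepsize of [1]. Table 1 lists the steps that disappear.
- **Explicit variance terms.** One further estimate recovers the finer bound of [1, Lemma 4.10], with the minibatch variance also divided by the number of local steps.

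Table 1: Ingredients used to prove (1).

| Ingredient | [1] | Section 4.3 |
|---|---|---|
| Quadratic upper bound for $F$ | Cited | Proved |
| Smoothness of $\mathcal P_{\mathcal M}$ and expansion (2) | Yes | No |
| Linearization of client paths and of each server rule | Yes | No |
| Second moments of bias, noise and client sampling | Yes | No |
| Absorption of errors by Young's inequality | Yes | No |

## 2. Riemannian geometry background

**Manifold and gradient.** Let $\mathcal M\subset\mathbb R^{d\times p}$ be a compact smooth embedded submanifold without boundary, equipped with the Frobenius inner product. We write $P_x$ for the orthogonal projector onto $T_x\mathcal M$. For $f$ differentiable near $\mathcal M$, we have $\operatorname{grad}f(x)=P_x\nabla f(x)$.

**Proximal smoothness.** Let $U_{\mathcal M}(r)$ be the set of points at distance less than $r$ from $\mathcal M$. The manifold is $r$-proximally smooth if each $z\in U_{\mathcal M}(r)$ has exactly one nearest point $\mathcal P_{\mathcal M}(z)$ in $\mathcal M$.

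**Curvature constant.** Let $\mathcal M$ be $2\gamma$-proximally smooth. We fix $\kappa$ such that, for all $x,y\in\mathcal M$,

$$
\|(I-P_x)(y-x)\|\le\frac\kappa2\|y-x\|^2,
\qquad
\|P_x-P_y\|_{\rm op}\le\kappa\|x-y\|. \tag{3}
$$

The first inequality, with $\kappa=1/(2\gamma)$, is Federer's characterization of proximal smoothness [12, Theorem 4.18]. The second holds for some finite $\kappa$ because $x\mapsto P_x$ is a smooth map on a compact submanifold.

The proof works with any such $\kappa$. For explicit constants, one may take $\kappa=1/(2\gamma)$ in both inequalities. Indeed, the largest principal angle $\theta$ between $T_x\mathcal M$ and $T_y\mathcal M$ satisfies $\sin(\theta/2)\le\|x-y\|/(4\gamma)$ by [13], and $\|P_x-P_y\|_{\rm op}=\sin\theta\le2\sin(\theta/2)$.

## 3. Riemannian federated learning framework

### 3.1. Problem formulation

Client $i\in\{1,\dots,n\}$ has an objective $f_i$, and the goal is to minimize $F=\frac1n\sum_if_i$ over $\mathcal M$. Given a starting point $x_0\in\mathcal M$, set $\Delta=F(x_0)-\min_{\mathcal M}F$.

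### 3.2. Federated training protocol

At round $t$, a set $S_t$ of $k$ clients is drawn uniformly and independently of the past. Each $i\in S_t$ starts from $x^{(i)}_{t,0}=x_t$ and computes

$$
x^{(i)}_{t,j+1}=\mathcal P_{\mathcal M}\big(x^{(i)}_{t,j}-\eta\,h^{(i)}_{t,j}\big),\qquad 0\le j<\tau, \tag{4}
$$

where $h^{(i)}_{t,j}$ is a stochastic Riemannian gradient from a fresh minibatch of size $B$. This is the local solver analyzed in [1, equation (13)]. We write $\alpha=\eta\tau$.

### 3.3. Server aggregation strategies

Let $\delta_t=\frac1k\sum_{i\in S_t}(x^{(i)}_{t,\tau}-x_t)$. The two rules of [1] are

$$
x_{t+1}=\mathcal P_{\mathcal M}(x_t+u_t),\qquad
u_t=\begin{cases}\delta_t&\text{(RFedProj)},\\ P_{x_t}\delta_t&\text{(RFedRL)}.\end{cases} \tag{5}
$$

We use only two properties, which both rules have: $P_{x_t}u_t=P_{x_t}\delta_t$ and $\|u_t\|\le\|\delta_t\|$.

## 4. Convergence analysis

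### 4.1. Assumptions

All of the following are among the hypotheses of [1, Theorem 4.6].

**Assumption 4.1** (Geometry). The compact manifold $\mathcal M$ is $2\gamma$-proximally smooth.

**Assumption 4.2** (Stochastic gradients). Given $S_t$ and all earlier draws, $h^{(i)}_{t,j}$ has mean $\operatorname{grad}f_i(x^{(i)}_{t,j})$. Moreover, $\|h^{(i)}_{t,j}\|\le G$ almost surely, and $\|\operatorname{grad}f_i\|\le G$ on $\mathcal M$.

The clients draw independently, so within a round we may order the draws by client and then by step.

**Assumption 4.3** (Smoothness). Each $f_i$ extends to $U_{\mathcal M}(2\gamma)$ with an $\ell_i$-Lipschitz Euclidean gradient. We set $\bar\ell=\frac1n\sum_i\ell_i$.

The last assumption is needed only for the refinement in Section 4.4.

**Assumption 4.4** (Variances). The conditional variance of $h^{(i)}_{t,j}$ is at most $\sigma_{\rm sg}^2/B$, and $\frac1n\sum_i\|\operatorname{grad}f_i-\operatorname{grad}F\|^2\le\sigma^2$ on $\mathcal M$.

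Define

$$
D_i=\max\Big\{G,\ \max_{\mathcal M}\|\nabla f_i\|\Big\},\qquad L_i=\ell_i+\kappa D_i,\qquad L=\frac1n\sum_{i=1}^nL_i .
$$

In particular, $\kappa G\le L$. If $G$ also bounds the Euclidean gradients and $\kappa=1/(2\gamma)$, then $L$ equals the constant $L_{\mathcal M}=\bar\ell+G/(2\gamma)$ of [1]. Section 5 treats the general case.

### 4.2. Main result

**Theorem 4.5.** *Let Assumptions 4.1–4.3 hold, and let $0<\alpha\le\gamma/(4G)$. The following bounds hold for RFedProj and for RFedRL, for all $T,\tau\ge1$ and $1\le k\le n$.*

*(a) We have*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\operatorname{grad}F(x_t)\|^2\le\frac{\Delta}{\alpha T}+19LG^2\alpha. \tag{6}
$$

*(b) If Assumption 4.4 also holds, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\operatorname{grad}F(x_t)\|^2\le\frac{2\Delta}{\alpha T}+L\alpha V+300L^2G^2\alpha^2,
\qquad
V=\frac{n-k}{k(n-1)}\sigma^2+\frac{\sigma_{\rm sg}^2}{k\tau B}, \tag{7}
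$$

*where the first term of $V$ is zero when $n=1$.*

Part (a) already gives Theorem 4.6 of [1]. The stepsize there is

$$
\alpha_T=\min\{\gamma/(4G),\ 1/(4L_{\mathcal M}),\ c/\sqrt T\},\qquad c>0.
$$

It satisfies $\alpha_T\le c/\sqrt T$ and $1/\alpha_T\le4G/\gamma+4L_{\mathcal M}+\sqrt T/c$. Hence the right side of (6) is at most

$$
\frac{\Delta/c+19cLG^2}{\sqrt T}+\frac{4\Delta(G/\gamma+L_{\mathcal M})}{T}.
$$

This implies (1), because the factor multiplying $1/\sqrt T$ in (1) is at least one.

Part (b) shows how the leading coefficient depends on participation and noise. With the same stepsize, it gives $(2\Delta/c+cLV)/\sqrt T+O(1/T)$.

### 4.3. Proof of the rate

#### 4.3.1. Projection corrections

**Lemma 4.6.** *Let $y\in\mathcal M$ and $u\in\mathbb R^{d\times p}$. Let $y^+$ be a point of $\mathcal M$ nearest to $y+u$, and write $y^+=y+u+\nu$. Then, for every $x\in\mathcal M$,*

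$$
\|y^+-y\|\le2\|u\|,\qquad \|P_x\nu\|\le\kappa\|y^+-x\|\,\|u\|.
$$

*Proof.* Since $y$ is a candidate for the nearest point, $\|\nu\|\le\|u\|$. This gives the first bound. First-order optimality of $y^+$ gives $P_{y^+}\nu=0$. Thus $P_x\nu=(P_x-P_{y^+})\nu$, and (3) gives the second bound. ∎

#### 4.3.2. Smoothness on the manifold

**Lemma 4.7.** *If $x,y\in\mathcal M$ and $\|y-x\|\le\gamma$, then*

$$
\|\operatorname{grad}f_i(y)-\operatorname{grad}f_i(x)\|\le L_i\|y-x\|,
$$

$$
F(y)\le F(x)+\langle\operatorname{grad}F(x),y-x\rangle+\frac L2\|y-x\|^2 .
$$

*Proof.* The gradient difference is $P_y(\nabla f_i(y)-\nabla f_i(x))+(P_y-P_x)\nabla f_i(x)$, which gives the first bound. The segment $[x,y]$ lies in $U_{\mathcal M}(2\gamma)$, so Taylor's inequality gives

$$
F(y)-F(x)-\langle\operatorname{grad}F(x),y-x\rangle\le\langle\nabla F(x),(I-P_x)(y-x)\rangle+\frac{\bar\ell}2\|y-x\|^2 .
$$

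Now use (3) and $\|\nabla F(x)\|\le\frac1n\sum_iD_i$. ∎

#### 4.3.3. One-round expected descent

Fix a round $t$, and let $\mathbb E_t$ denote expectation given the earlier rounds. Write $x=x_t$, $x^+=x_{t+1}$, $y^i_j=x^{(i)}_{t,j}$, $h^i_j=h^{(i)}_{t,j}$ and $g=\operatorname{grad}F(x)$. Sums over $i,j$ run over $i\in S_t$ and $0\le j<\tau$. The mean stochastic gradient and the mean drift are

$$
v=\frac1{k\tau}\sum_{i,j}h^i_j,\qquad
b=\frac1{k\tau}\sum_{i,j}\big(\operatorname{grad}f_i(y^i_j)-\operatorname{grad}f_i(x)\big).
$$

The first bound of Lemma 4.6, applied to (4) and then to (5), gives

$$
\|y^i_j-x\|\le2j\eta G\le2\alpha G,\qquad \|u_t\|\le2\alpha G,\qquad \|x^+-x\|\le4\alpha G\le\gamma . \tag{8}
$$

Every point being projected is within $\gamma/2$ of $\mathcal M$, so the algorithm is well defined.

Let $\nu^i_j$ and $\nu$ be the projection corrections in (4) and (5). Then $\delta_t=-\alpha v+\frac1k\sum_{i,j}\nu^i_j$ and $x^+-x=u_t+\nu$. Since $P_xu_t=P_x\delta_t$, the second bound of Lemma 4.6 and (8) yield

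$$
\begin{aligned}
\|P_x(x^+-x+\alpha v)\|
&=\Big\|P_x\nu+\frac1k\sum_{i,j}P_x\nu^i_j\Big\|\\
&\le\kappa(4\alpha G)(2\alpha G)+\tau\kappa(2\alpha G)(\eta G)\le10LG\alpha^2 .
\end{aligned} \tag{9}
$$

By Lemma 4.7 and (8), $\|b\|\le\alpha G\cdot\frac1k\sum_{i\in S_t}L_i$. The stochastic gradients are unbiased and each client is selected with probability $k/n$, so

$$
\mathbb E_t[v-b]=g,\qquad \mathbb E_t\|b\|\le LG\alpha . \tag{10}
$$

The vector $g$ is tangent at $x$, so (9) gives $\langle g,x^+-x\rangle\le-\alpha\langle g,v\rangle+10LG\alpha^2\|g\|$. Insert this into Lemma 4.7 and use (10):

$$
\mathbb E_tF(x^+)\le F(x)-\alpha\|g\|^2+11LG\alpha^2\|g\|+\frac L2\,\mathbb E_t\|x^+-x\|^2 . \tag{11}
$$

#### 4.3.4. Telescoping and stationarity

Since $\|g\|\le G$ and $\|x^+-x\|\le4\alpha G$, inequality (11) gives

$$
\alpha\|\operatorname{grad}F(x_t)\|^2\le F(x_t)-\mathbb E_tF(x_{t+1})+19LG^2\alpha^2 .
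$$

Take expectations, sum over $t<T$ and divide by $\alpha T$. This proves Theorem 4.5(a), and hence (1). ∎

### 4.4. Separating the variance terms

To prove part (b), we estimate the last term of (11) more closely. Put $a_i=\operatorname{grad}f_i(x)-g$ and $\zeta^i_j=h^i_j-\operatorname{grad}f_i(y^i_j)$, so that

$$
v-b=g+\frac1k\sum_{i\in S_t}a_i+\frac1{k\tau}\sum_{i,j}\zeta^i_j .
$$

Since $\sum_{i=1}^na_i=0$, the middle term has mean zero. It vanishes when $n=1$, and otherwise

$$
\mathbb E_t\Big\|\frac1k\sum_{i\in S_t}a_i\Big\|^2
=\frac1{k^2}\Big(\frac kn-\frac{k(k-1)}{n(n-1)}\Big)\sum_{i=1}^n\|a_i\|^2\le\frac{n-k}{k(n-1)}\sigma^2 .
$$

Given $S_t$, the $k\tau$ vectors $\zeta^i_j$ are martingale differences with second moments at most $\sigma_{\rm sg}^2/B$. All cross terms therefore vanish, and $\mathbb E_t\|v-b\|^2\le\|g\|^2+V$.

Next, let $s=x^+-x$ and

$$
e=s+\alpha P_x(v-b)=(I-P_x)s+P_x(s+\alpha v)-\alpha P_xb .
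$$

By (3) and (8)–(10), $\mathbb E_t\|e\|\le(8+10+1)LG\alpha^2$. Using $\|s\|^2\le\|s-e\|^2+2\|s\|\|e\|$ and $\|s\|\le4\alpha G$, we obtain

$$
\mathbb E_t\|s\|^2\le\alpha^2(\|g\|^2+V)+152LG^2\alpha^3 .
$$

Substitute this into (11), bounding the new $\|g\|^2$ by $G\|g\|$. Since $12LG\alpha^2\|g\|\le\frac\alpha2\|g\|^2+72L^2G^2\alpha^3$, we get

$$
\mathbb E_tF(x^+)\le F(x)-\frac\alpha2\|g\|^2+\frac L2\alpha^2V+148L^2G^2\alpha^3 .
$$

Telescoping proves (7). ∎

## 5. Remarks on the constants

This section is not needed for Theorem 4.5. It compares $L$ with the parameters listed in [1], which are $G$, $\bar\ell$, $\gamma$ and $L_{\mathrm d\mathcal P}$. We take the last to mean a Lipschitz constant for the differential of $\mathcal P_{\mathcal M}$ on $\overline{U_{\mathcal M}(\gamma)}$.

**When $G$ bounds the Euclidean gradients.** The value $L_{\mathcal M}=\bar\ell+G/(2\gamma)$ in [1] comes from [6, Lemma 4.2], where the gradient bound is Euclidean. With that meaning of $G$, we may take $L=L_{\mathcal M}$. Apart from $c$ and $\Delta$, our constants are then polynomials in $G$, $\bar\ell$ and $1/\gamma$, and $L_{\mathrm d\mathcal P}$ does not appear.

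**When $G$ bounds only the Riemannian gradients.** This is the literal hypothesis of [1]. Theorem 4.5 then holds with a constant $L\le C_{\mathcal M}(G+\bar\ell)$, where $C_{\mathcal M}$ depends only on $\mathcal M$. In particular, no dependence on $n$ is hidden in the $D_i$.

To see this, let $Q$ be the orthogonal projector onto the span $W$ of all tangent spaces, so that $P_x=P_xQ$. If $x,y\in\mathcal M$ and $\|y-x\|\le\gamma$, projecting the segment $[x,y]$ shows that $x$ and $y$ lie in the same component of $\mathcal M$. Hence $y-x\in W$. The proof of Lemma 4.7 therefore works with $Q\nabla f_i$ in place of $\nabla f_i$ in the definition of $D_i$.

Now fix a basis of $W$ consisting of unit vectors $\xi_a\in T_{z_a}\mathcal M$. Comparing $\nabla f_i(x)$ with $\nabla f_i(z_a)$ gives

$$
|\langle\nabla f_i(x),\xi_a\rangle|\le G+\ell_i\operatorname{diam}\mathcal M .
$$

Equivalence of norms on $W$ then gives the stated bound on $L$.

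**The extra geometric dependence is necessary in that case.** Take $n=k=\tau=1$, exact gradients, an integer $m\ge128$, and

$$
\mathcal M=\{(\cos\theta,\ \sin\theta,\ \varepsilon\sin m\theta):\theta\in\mathbb R\}.
$$

Let $F$ be $\lambda/(\varepsilon m)$ times the third coordinate, with $\lambda\in[\frac12,1]$. Then $G=1$ and $\bar\ell=0$ are admissible, and $\Delta\le1$. For fixed $m$, the curve tends smoothly to the unit circle as $\varepsilon\to0$. For small $\varepsilon$, we may thus take $\gamma=1/4$, with $L_{\mathrm d\mathcal P}$ bounded by an absolute constant.

Choose $T=m^2$ and $c=8$, so that $\alpha_T=8/m$. Starting at $\theta=0$, one round of RFedProj decreases $\theta$ by an amount tending to $\arctan(8\lambda/m)$ as $\varepsilon\to0$. For small $\varepsilon$, the intermediate value theorem gives a $\lambda$ for which the decrease is exactly $2\pi/m$.

Rotation through $2\pi/m$ preserves both $\mathcal M$ and $F$. Consequently,

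$$
\|\operatorname{grad}F(x_t)\|^2=\frac{\lambda^2}{1+\varepsilon^2m^2}\ge\frac15\qquad\text{for every }t.
$$

Since $m$ is arbitrary, under the literal hypothesis the constant in (1) cannot be controlled by the four listed parameters together with $c$ and an upper bound on $\Delta$.

## 6. Conclusion

The convergence theorem for RFedProj and RFedRL needs only two properties of a nearest point: it is at least as close as the starting point, and its correction is normal to the manifold. Together with the smoothness of the objectives, these give the rate of [1] for every participation level and every number of local steps. As in [1], the analysis assumes local projected SGD with bounded gradients, and it does not cover adaptive local optimizers.
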